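# Neural Network Decisions Escape the Curse of Dimensionality for Almost Every Objective

Claude

*Autonomous unpublished manuscript*

One way to make a data-driven decision is to fit a neural network to recorded costs and minimize the fit. Chen, Lagzi and Milner showed that a mean squared prediction error $\delta_N$ then gives regret $O(\delta_N^{1/(2d+4)})$, where $d$ counts covariates and decision variables. At any fixed smoothness, a bound valid for every objective has an exponent of order at most $1/d$. We show that such objectives are exceptional. Suppose that the objective and the network are $\alpha$-smooth in the decision, with $\alpha\ge2$, and that a small random linear term is added to the costs during training and removed afterwards. Then, for almost every objective and covariate, the regret is at most $\delta_N^{1-1/\alpha}$ up to a logarithmic factor. The training method is arbitrary, and no convexity or growth condition is needed. We also find the exact exponent for rougher objectives and networks. The main tool is a sharp inequality that bounds the regret, integrated over linear perturbations, by the squared gradient of the prediction error.

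*Key words*: neural networks; data-driven optimization; generalization bound; curse of dimensionality; smoothed analysis

## 1. Introduction

A decision maker sees a covariate $x\in[-1,1]^{d_X}$ and wants to solve

$$\min_{z\in\mathcal Z} f_*(x,z),\qquad f_*(x,z)=\mathbb E[Y\mid X=x,Z=z],\qquad \mathcal Z=[-1,1]^m. \tag{1}$$

The function $f_*$ is known only through $N$ independent records $(X^i,Z^i,Y^i)$ of covariates, decisions and costs. Write $d=d_X+m$.

Chen, Lagzi and Milner (henceforth CLM) fit a network to the records and minimize it over $z$. They call the method Data-driven Optimization with Neural Networks (DONN). Their main theoretical result, Proposition 3, turns a mean squared error $\delta_N$ into bounds of order $\delta_N^{1/(2d+4)}$ on the regret and on the distance to the optimum. It assumes Lipschitz continuity, exploration and quadratic growth.

The dimension enters because the whole prediction error may be concentrated at the optimal decision. Thus, even when a network predicts at a dimension-free rate, the guarantee for its decisions suffers from the curse of dimensionality. The next example suggests why this should be rare.

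**Example 1 (Staffing).** A call center chooses staffing levels $z$ for $m$ shifts. Its cost is $f_*(x,z)+p\cdot z$, where $f_*$ is the unknown congestion cost and $p$ is the vector of wages. A network is fitted to the congestion cost. As $p$ varies, the optimal staffing moves while the error of the network stays in place. An error concentrated near one staffing plan can therefore harm only a small set of wage vectors, provided that it does not attract the optimizer from far away. □

We turn this observation into a guarantee for the general problem (1), in which no part of the cost is known. The table lists the exponent of $\delta_N$ in the regret bound; larger is better.

| Objective | Network | CLM | Every instance | Almost every instance |
|---|---|---|---|---|
| Lipschitz | Lipschitz | $\frac1{2d+4}$ | $\frac1{d+2}$ | $\frac1{m+2}$ |
| Lipschitz gradient | Lipschitz | $\frac1{2d+4}$ | $\frac1{d+2}$ | $\frac2{m+4}$ |
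| $\alpha$-smooth, $\alpha\ge2$ | $\alpha$-smooth | $\frac1{2d+4}$ | at most $\frac{2\alpha-2}{2\alpha+d}$ | $1-\frac1\alpha$ |

With 20 covariates, 10 decision variables and Lipschitz gradients, the CLM exponent is $1/64$. No worst-case exponent can exceed $1/17$. Ours is $1/2$.

The paper makes three contributions. First, we prove the last column of the table for an arbitrary training method, without the quadratic growth assumption (Theorem 1). A projection step also removes every regularity requirement on the network (Corollary 1).

Second, we prove an integrated regret inequality for nonconvex functions, with the best possible constant (Lemma 1).

Third, we show that the exponents are exact for all the smoothness levels considered (Proposition 2). The gap between the last two rows gives a precise sense in which smooth networks make better decisions than ReLU networks with the same prediction error. CLM observed such an effect numerically.

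## 2. Related Work

Three lines of research bear on this paper. The first controls decisions through uniform prediction error, as CLM and Hong et al. (2026) do. The Gagliardo–Nirenberg inequality turns a mean squared error $\delta$ into a uniform error $\delta^{\alpha/(2\alpha+d)}$. Under quadratic growth, its version for gradients gives regret $\delta^{(2\alpha-2)/(2\alpha+d)}$. Ding et al. (2026) use interpolation of this kind for smoothly activated networks. It comes close to the mean squared rate when the smoothness is much larger than the dimension. Imaizumi (2023) and Peng (2026) obtain uniform rates through adversarial training and regularization. Uniform error has an intrinsic limitation, however: for composite functions its minimax rate depends on the ambient dimension (Juditsky et al. 2009). We use uniform error only to locate the decision roughly, and two derivatives suffice in every dimension.

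The second line studies continuous decisions directly. Krishnamurthy et al. (2020) compare with smoothed policies. Haußmann et al. (2026) use smoothed coverage conditions and prove lower bounds by hiding a bump in the action space. Akhavan et al. (2022) give minimax rates for the minimizer of a smooth, strongly convex regression function. These results hold uniformly over a class, and their exponents for reaching the true optimum involve the decision dimension. Averaging over covariates alone does not remove that dimension (Remark 1).

The third line supplies our tools.

- The minimizers of linear perturbations of a semiconcave function spread over a set of positive volume. This is the idea behind the Alexandrov–Bakelman–Pucci estimate and Jensen's lemma (Crandall et al. 1992, Lemma A.3). It already suggests the exponent $1/2$.
- Almost every linear perturbation has quadratic growth; see Drusvyatskiy and Lewis (2011).
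- Our notion of "almost every" follows prevalence (Hunt et al. 1992) and smoothed analysis (Spielman and Teng 2004). Our randomized training resembles a random self-reduction (Blum et al. 1993).
- For strongly convex functions, quadratic stability bounds like Lemma 1 are standard, for instance in optimal transport (Hütter and Rigollet 2021). Our proof for nonconvex functions uses a calculation familiar from semi-discrete transport (Kitagawa et al. 2019).

To our knowledge, Lemma 1, the almost-everywhere guarantee and its exact exponents are new.

## 3. The DONN Framework with Dithered Costs

Fix a law of $(X,Z,Y)$, and let $\mu$ be the law of $(X,Z)$ on $[-1,1]^d$. For $p\in\mathbb R^m$, *instance $p$* is the problem whose cost is $Y+p\cdot Z$. Its objective is

$$f_p(x,z)=f_*(x,z)+p\cdot z.$$

The decision maker faces one instance and knows neither $f_*$ nor $p$. A statement holds for *almost every objective* if, whatever the starting law, it holds for Lebesgue-almost every $p$.

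Fix any radius $\tau>0$. Given records $(X^i,Z^i,Y^i)$ from the instance at hand, *dithered DONN* has two steps.

1. Draw $\xi$ uniformly from the ball $\mathbb B(0,\tau)\subset\mathbb R^m$. Train a network $f_{\hat\theta}$ on the records $(X^i,Z^i,Y^i+\xi\cdot Z^i)$.
2. At covariate $x$, return a minimizer $\hat z_N$ of $f_{\hat\theta}(x,z)-\xi\cdot z$ over $\mathcal Z$.

The training method can be any measurable, possibly randomized, map from records to continuous functions. Dithering hides the location of the true optimum from that method. Some methods commute with the addition of linear functions of $z$. An example is least squares with a free linear term and consistent tie-breaking. For these methods $\xi$ cancels, and the procedure is DONN itself.

For a continuous prediction error $e$, define the regret, with ties broken in the worst way, by

$$R_e(x,p)=\max\Big\{f_p(x,\hat z):\hat z\in\arg\min_{\mathcal Z}(f_p+e)(x,\cdot)\Big\}-\min_{\mathcal Z}f_p(x,\cdot).$$

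Let $\delta(e)=\int e^2\,d\mu$. The function $R$ is upper semicontinuous in $(e,x,p)$ and hence measurable.

## 4. From Generalization Bound to Regret for Almost Every Objective

We first state the conditions. For $\alpha\ge1$, put $k=\lceil\alpha\rceil-1$. The Hölder norm $\|u\|_{(\alpha)}$ is the largest of the sup norms of the derivatives of order at most $k$ and the $(\alpha-k)$-Hölder constants of those of order $k$. Thus $\alpha=1$ means Lipschitz, and $\alpha=2$ means a Lipschitz gradient.

**Assumption 1 (Regularity).** *Let $1\le\alpha\le\beta$. On $[-1,1]^d$, the objective $f_*$ is Lipschitz and the error $e$ is $K$-Lipschitz. For all $x$, we have $\|f_*(x,\cdot)\|_{(\beta)}\le B$ and $\|e(x,\cdot)\|_{(\alpha)}\le B$.*

The setting of CLM is $\alpha=\beta=1$. Any further smoothness concerns only the decision. The next condition is imposed on a pair $(x_0,p_0)$.

**Assumption 2 (Exploration).** *The function $f_{p_0}(x_0,\cdot)$ has a unique minimizer $z_0$. There are positive constants $r,c_1,\dots,c_4$, with $c_2>c_3K$, such that:*

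*(i) $\mu$ dominates $c_1$ times Lebesgue measure on $\mathbb B((x_0,z_0),r)$;*

*(ii) if $z\in\mathcal Z$ and $\|z-z_0\|\ge r$, then $f_{p_0}(x_0,z)-f_{p_0}(x_0,z_0)\ge c_2$ and $\mu(\mathbb B((x_0,z),c_3))\ge c_4$.*

This follows from Assumptions 4–6 of CLM. We do not use their Assumption 7, which is quadratic growth. If $\mu$ has a density bounded below on the cube, Assumption 2 holds at almost every pair whose optimal decision is interior.

**Assumption 3 (Generalization bound).** *Fix $b>0$. For every $q$ with $\|q\|<b+\tau$, the error $e_q=f_{\hat\theta}-f_q$ of the network trained on $N$ records from instance $q$ satisfies Assumption 1 and $\mathbb E\,\delta(e_q)\le\delta_N$, where $\delta_N>0$.*

Like CLM, we take $\delta_N$ as given. We ask that it hold on a bounded family of instances, as is the case for bounds that are uniform over a function class containing that family.

The following inequality is the source of the dimension-free exponent.

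**Lemma 1 (Integrated regret).** *Let $U\subset\mathbb R^m$ be a closed ball, let $P\subset\mathbb R^m$ be compact, and let $L>0$. Let $f,g$ be continuously differentiable on $U$, with $\frac L2\|z\|^2-f$ and $\frac L2\|z\|^2-g$ convex. Suppose that, for all $t\in[0,1]$ and $p\in P$, every minimizer of $(1-t)f(z)+tg(z)+p\cdot z$ over $U$ is interior. Let $R(p)$ be the largest regret, for the objective $f(z)+p\cdot z$ on $U$, of a minimizer of $g(z)+p\cdot z$. Then*

$$\int_P R(p)\,dp\le\frac{L^{m-1}}2\int_U\|\nabla(g-f)\|^2\,dz. \tag{2}$$

*The constant cannot be reduced.*

Only an upper bound on curvature appears. A flat valley or a pair of competing minima makes the decision unstable, but only for a proportionally small set of $p$.

Put $\bar\beta=\min\{\beta,2\}$ and define

$$\rho=\begin{cases}\Big[2+m\Big(\dfrac1\alpha+\dfrac1{\bar\beta}-1\Big)\Big]^{-1},&1\le\alpha<2,\\[2mm] 1-\dfrac1\alpha,&\alpha\ge2.\end{cases} \tag{3}$$

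**Proposition 1.** *Let $f_*$ satisfy Assumption 1, and let $(x_0,p_0)$ satisfy Assumption 2. There are a neighborhood $\mathcal U$ of $(x_0,p_0)$ and a constant $C$ such that every error $e$ satisfying Assumption 1 obeys*

$$\text{(a)}\quad\sup_{\mathcal U}R_e\le C\,\delta(e)^{1/(d+2)},\qquad\qquad\text{(b)}\quad\int_{\mathcal U}R_e(x,p)\,dx\,dp\le C\,\delta(e)^{\rho}.$$

Part (a) doubles the CLM regret exponent under weaker hypotheses. It is a routine consequence of interpolation. Part (b) covers Example 1, where the error does not depend on $p$. Dithering extends it to an unknown $p$, which gives our main result.

**Theorem 1.** *Let Assumptions 1 and 3 hold. Let $G$ be the set of pairs $(x,p)$ with $\|p\|<b$ that satisfy Assumption 2. Write $z^*(x,p)$ for the optimal decision and $r_N(x,p)$ for the expected regret of dithered DONN in instance $p$ at covariate $x$.*

*(i) Each point of $G$ has a neighborhood $\mathcal U$ and a constant $C$ such that, for all $N$,*

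$$\int_{\mathcal U}r_N(x,p)\,dx\,dp\le C\,\delta_N^{\rho}.$$

*(ii) For Lebesgue-almost every $(x,p)\in G$, as $N\to\infty$ through powers of two,*

$$r_N(x,p)+\mathbb E\|\hat z_N-z^*(x,p)\|^2=o\big(\delta_N^{\rho}\log^2N\big).$$

*In particular, for $\alpha\ge2$ the exponent is $1-1/\alpha$ in every dimension.*

For other sample sizes, part (ii) applies after discarding fewer than half of the records.

The proofs are in the E-Companion. For Lemma 1, we move from $f$ to $g$ along a line and follow the minimizer, which either slides or jumps. Sliding is charged to the gradient of the error at the minimizer. A jump is charged to the gradient along the segment that it crosses. At each time these points and segments are disjoint for different $p$, so no part of $U$ is charged twice. For Theorem 1, the law of the error depends only on $p+\xi$, and the joint distribution of $p$ and $p+\xi$ is dominated by a product measure.

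CLM note that their bound need not vanish, because the Lipschitz constant of the network may grow with $N$. They suggest regularized training. Regularity can also be imposed after training.

**Corollary 1 (Arbitrary networks).** *Let $\mathcal C$ be the set of $K_*$-Lipschitz functions $g$ on $[-1,1]^d$ with $\sup_x\|g(x,\cdot)\|_{(\beta)}\le B$, and suppose that $\mathcal C$ contains the objectives $f_q$ under consideration. Replace the trained network by a nearest member of $\mathcal C$ in $L^2(\mu)$. Then Proposition 1 and Theorem 1 hold with $\alpha=\beta$ and $K=2K_*$. Nothing is required of the network beyond its generalization bound.*

The projection uses $\mu$. If $\mu$ is unknown but has a density bounded below on the cube, the uniform law can replace it throughout, at the cost of a constant factor in $\delta_N$.

To see the effect, suppose that $\beta\ge2$ and that $\delta_N=N^{-2\beta/(2\beta+d_0)}$ up to logarithms. This is the rate of least squares ReLU networks for compositions of $\beta$-smooth functions of $d_0$ variables (Schmidt-Hieber 2020, Kohler and Langer 2021). Corollary 1 then gives regret

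$$N^{-2(\beta-1)/(2\beta+d_0)}$$

up to logarithms, for almost every objective and covariate. This is the minimax rate for the squared error of the minimizer in a strongly convex problem with only $d_0$ variables (see Akhavan et al. 2022).

## 5. The Role of Network Smoothness

We now show that the exponents cannot be raised. For a function $F$ on $\mathcal Z$, let $\operatorname{gap}(F,z)=F(z)-\min F$. Define

$$S_e(x,p)=\min_{z\in\mathcal Z}\Big[\operatorname{gap}\big(f_p(x,\cdot),z\big)+\operatorname{gap}\big((f_p+e)(x,\cdot),z\big)\Big].$$

Then $R_e\ge S_e$. Moreover, any rule that sees only the fit $f_p+e$ has regret at least $S_e/2$ for one of the objectives $f_p$ and $f_p+e$. When $\alpha=\beta$, both objectives have the stated smoothness, so a lower bound on $S_e$ also limits every form of post-processing.

**Proposition 2 (Exact exponents).** *Let $\mu$ be uniform and let $1\le\alpha\le\beta$. For each statement below there are a constant $c>0$, a fixed convex $f_*$ and errors $e_j$ with $0<\delta(e_j)\to0$ geometrically. They satisfy Assumption 1 with common constants, and Assumption 2 holds at $(0,0)$.*

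*(a) $S_{e_j}(0,0)\ge c\,\delta(e_j)^{\max\{\alpha,\,2\alpha-2\}/(2\alpha+d)}$, with $f_*=\|z\|^2/2$.*

*(b) $S_{e_j}(x,p)\ge c\,\delta(e_j)^{\rho}$ for all $x$ and all $p$ in a set $P_j$. Asymptotically, $P_j$ fills at least a fraction $4^{-m}$ of each ball in $\mathbb B(0,1/4)$. Almost every $p\in\mathbb B(0,1/4)$ lies in infinitely many $P_j$.*

Part (a) shows that Proposition 1(a) is exact for Lipschitz networks, and that "almost every" cannot become "every" in Theorem 1. Part (b) shows that $\rho$ is exact. These errors can arise under Assumption 3: with noise-free records, a training method can read off $q$ and return $f_q+e_j$ when $N=2^j$.

The inequalities survive sufficiently small uniform perturbations, so the fits can be taken to be networks. For Swish, mollify the fit and use the density of smooth nonpolynomial networks in the spaces $C^k$ (Pinkus 1999, Theorem 4.1). For ReLU and $\alpha=1$, interpolate linearly on a fine regular triangulation; every such interpolant is a ReLU network (Arora et al. 2018).

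In particular, take a quadratic objective and a prediction error $\delta$. A ReLU network with a bounded Lipschitz constant can have regret of order $\delta^{2/(m+4)}$ on a fixed fraction of instances. A network with a bounded Hessian has average regret $O(\delta^{1/2})$.

**Remark 1 (Dithering is needed for arbitrary training methods).** Take $f_*=\|z\|^2/2$ and noise-free records. A training method can build the error of part (a) in the variable $z$ alone and center it at the optimum $-q$. Without dithering, the regret is then at least of order $\delta^{\max\{\alpha,2\alpha-2\}/(2\alpha+m)}$ at every covariate and every small $p$. □

## 6. Scope and Concluding Remarks

For smooth problems, the dimension in the exponent of the CLM guarantee comes from a null set of instances once training is dithered. Elsewhere, a dimension-free prediction rate yields a dimension-free decision rate.

The result has limits. It does not certify a prescribed instance, for which Proposition 1(a) is the available bound. The constants depend on the instance and on the dimension, as the factor $L^{m-1}$ in (2) shows. As in CLM, the optimum is interior and the fit is minimized globally. Finally, the projection in Corollary 1 is a convex problem over functions, and we make no claim about its computational cost.

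# E-Companion

Constants $C,c>0$ may change from line to line. They never depend on $N$ or on the particular error $e$.

## EC.1. An Interpolation Inequality

The following facts are standard. We include the short proof.

**Lemma EC.1.** *Let $D\subset\mathbb R^n$ be a closed ball of radius $r$. Suppose that $\|u\|_{(\alpha)}\le B$ on $D$, and put $\eta=\int_Du^2$. For $w\in D$ and $0<h\le r$,*

$$|u(w)|+h\|\nabla u(w)\|\le Ch^\alpha+C\Big(h^{-n}\int_{D\cap\mathbb B(w,h)}u^2\Big)^{1/2}, \tag{EC.1}$$

*where the gradient term is omitted if $\alpha=1$. Consequently,*

$$\sup_D|u|\le C\eta^{\alpha/(2\alpha+n)}\qquad\text{and, if }\alpha>1,\qquad\int_D\|\nabla u\|^2\le C\eta^{1-1/\alpha}. \tag{EC.2}$$

*Proof.* The set $D\cap\mathbb B(w,h)$ contains a ball of radius $h/2$. On that ball, $u$ is within $Ch^\alpha$ of its Taylor polynomial $T$ at $w$. By rescaling and the equivalence of norms on polynomials of bounded degree, $|T(w)|+h\|\nabla T(w)\|$ is at most $C$ times the root mean square of $T$ on the ball. This gives (EC.1).

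Since $\eta$ is bounded, we may take $h=c\eta^{1/(2\alpha+n)}$, which gives the uniform bound. Squaring (EC.1) and integrating over $w$ gives $\int_D\|\nabla u\|^2\le C(h^{2\alpha-2}+h^{-2}\eta)$. Now take $h=c\eta^{1/(2\alpha)}$. □

## EC.2. Proofs

### Proof of Lemma 1

Put $e=g-f$ and $F_t=f+te$. Let

$$V(t,p)=\min_{z\in U}\{F_t(z)+p\cdot z\},$$

and let $M(t,p)$ be the set of minimizers. The function $V$ is concave, and each point of $M(t,p)$ is a supergradient of $V(t,\cdot)$. Hence, for each $t$, the set $M(t,p)$ is a singleton for almost every $p$. By Danskin's theorem, the left and right $t$-derivatives of $V$ are respectively the maximum and the minimum of $e$ over $M(t,p)$.

*Step 1: Reduction to finitely many paraboloids.* Let $y_1,y_2,\dots$ be dense in $U$, and define

$$f^n(z)=\min_{i\le n}\Big\{f(y_i)+\nabla f(y_i)\cdot(z-y_i)+\tfrac L2\|z-y_i\|^2\Big\}.$$

Define $g^n$ in the same way. The function $\frac L2\|z\|^2-f^n$ is a maximum of tangent planes of the convex function $\frac L2\|z\|^2-f$. Therefore $f^n\to f$ uniformly, and $\nabla f^n\to\nabla f$ boundedly and almost everywhere. The same holds for $g^n$.

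By compactness, the minimum of $F_t(z)+p\cdot z$ over $\partial U$ exceeds $V(t,p)$ by a fixed margin on $[0,1]\times P$. The interiority hypothesis thus holds for $f^n,g^n$ when $n$ is large. The corresponding regrets are bounded, and they converge to $R(p)$ whenever $M(1,p)$ is a singleton.

By dominated convergence, it suffices to prove (2) when each of $f$ and $g$ is the minimum of finitely many distinct paraboloids with Hessian $LI$.

*Step 2: The minimizers.* We now have

$$F_t(z)=\min_k Q_k(t,z),\qquad Q_k(t,z)=\tfrac L2\|z\|^2+a_k(t)\cdot z+b_k(t).$$

Here $k$ runs over pairs consisting of one paraboloid of $f$ and one of $g$, and $a_k,b_k$ are affine in $t$. The unconstrained minimizer and minimum of $Q_k(t,z)+p\cdot z$ are

$$z_k(t,p)=-\frac{p+a_k(t)}L,\qquad v_k(t,p)=b_k(t)-\frac{\|p+a_k(t)\|^2}{2L}.$$

Let $0<t<1$, $p\in P$ and $z\in M(t,p)$. Suppose that $Q_k(t,z)=F_t(z)$. Then $z$ is an interior minimizer of $Q_k(t,\cdot)+p\cdot(\cdot)$, so $z=z_k(t,p)$ and $V(t,p)=v_k(t,p)$. We call such an index $k$ *active* at $(t,p)$.

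Each $z\in M(t,p)$ has exactly one such index. Indeed, suppose that two paraboloids of $f$ attain $f(z)$. Pair both with one paraboloid attaining $g(z)$. Both pairs have gradient $-p$ at $z$. The two paraboloids therefore have the same value, gradient and Hessian, so they coincide. The same argument applies to $g$.

It follows that $F_t=Q_k$ and $e=\partial_tQ_k$ near $z$. Thus $\nabla F_t(z)=-p$, and for every active $k$,

$$\nabla_pv_k=z_k,\qquad\partial_tv_k=e(z_k),\qquad\partial_t^2v_k=-\|\nabla e(z_k)\|^2/L. \tag{EC.3}$$

Next let $p\ne p'$ belong to $P$, with $z\in M(t,p)$ and $z'\in M(t,p')$. Adding the two optimality inequalities gives $(p-p')\cdot(z-z')\le0$. Equality would imply $z\in M(t,p')$, and then $p=-\nabla F_t(z)=p'$. The inequality is therefore strict. It remains strict under convex combinations, so

$$\operatorname{conv}M(t,p)\cap\operatorname{conv}M(t,p')=\emptyset\qquad(p\ne p'). \tag{EC.4}$$

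*Step 3: A formula for the regret.* Fix $p\in P$. The distinct polynomials among the $v_k(\cdot,p)$ meet at finitely many times. Between these times, the continuous function $V(\cdot,p)$ equals a single polynomial, which is $v_k(\cdot,p)$ for every active $k$. At the remaining times its derivative drops by

$$J(t,p)=\max_{M(t,p)}e-\min_{M(t,p)}e.$$

If $M(1,p)=\{\hat z\}$, then $R(p)=V(1,p)-V(0,p)-e(\hat z)$, and $e(\hat z)$ is the left derivative of $V(\cdot,p)$ at $1$. Integration by parts gives, for almost every $p$,

$$R(p)=\int_0^1t\,\big(-\partial_t^2V(t,p)\big)\,dt+\sum_{0<t<1}t\,J(t,p), \tag{EC.5}$$

where $\partial_t^2V$ is the pointwise derivative. We integrate the two terms over $P$ separately.

*Step 4: The first term.* Fix $t$. Consider the $p\in P$ for which $M(t,p)$ is a single point $z(t,p)$, and let $E_t$ be the set of these points. The map $p\mapsto z(t,p)$ is injective by (EC.4). On the set where a given $k$ is active, it is a similarity with ratio $1/L$. By (EC.3) and a change of variables, the integral over $P$ of the first term in (EC.5) is

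$$L^{m-1}\int_0^1t\int_{E_t}\|\nabla e\|^2\,dz\,dt. \tag{EC.6}$$

*Step 5: The jumps.* At each $(t,p)$ with $J(t,p)>0$, select the first pair $(k,l)$ of active indices, in a fixed ordering, for which $J=e(z_k)-e(z_l)$. This partitions $\{J>0\}$ into Borel sets $\Gamma^{kl}$. Write $\Gamma^{kl}_t$ for the section at time $t$.

Put $u=v_k-v_l$. On $\Gamma^{kl}$ we have $u=0$, $\partial_tu=J$ and $\nabla_pu=z_k-z_l\ne0$. Thus $\Gamma^{kl}$ lies in a smooth hypersurface. Apply the area formula to its projection on $p$, and then the coarea formula to its projection on $t$:

$$\int_P\sum_{t:(t,p)\in\Gamma^{kl}}tJ\,dp=\int_{\Gamma^{kl}}tJ\,\frac{|\partial_tu|}{\|\nabla_{t,p}u\|}\,d\mathcal H^m=\int_0^1t\int_{\Gamma^{kl}_t}\frac{J^2}{\|z_k-z_l\|}\,d\mathcal H^{m-1}\,dt. \tag{EC.7}$$

Here $\mathcal H^n$ is $n$-dimensional Hausdorff measure.

Fix $t$. The vector $z_k-z_l=(a_l-a_k)/L$ does not depend on $p$, so $\Gamma^{kl}_t$ lies in a hyperplane orthogonal to it. As $p$ ranges over $\Gamma^{kl}_t$, the segments $[z_l,z_k]$ sweep out a right prism $E^{kl}_t\subset U$. Its base is a copy of $\Gamma^{kl}_t$ scaled by $1/L$.

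By Cauchy–Schwarz, $J^2/\|z_k-z_l\|$ is at most the integral along $[z_l,z_k]$ of the squared directional derivative of $e$. Since $e$ is Lipschitz, Fubini's theorem gives

$$\int_{\Gamma^{kl}_t}\frac{J^2}{\|z_k-z_l\|}\,d\mathcal H^{m-1}\le L^{m-1}\int_{E^{kl}_t}\|\nabla e\|^2\,dz. \tag{EC.8}$$

*Step 6: Summation.* For fixed $t$, each $p$ contributes to at most one of the sets $E_t$ and $E^{kl}_t$, and its contribution lies in $\operatorname{conv}M(t,p)$. By (EC.4), these sets are pairwise disjoint subsets of $U$. Combining (EC.5)–(EC.8) with $\int_0^1t\,dt=1/2$ proves (2).

For sharpness, let $U$ be the unit ball, $f=\frac L2\|z\|^2$, $g=f+v\cdot z$ and $P=\mathbb B(0,L-2\|v\|)$. Then $R\equiv\|v\|^2/(2L)$, and the ratio of the two sides of (2) tends to one as $v\to0$. □

### Proof of Proposition 1

Absorb $p_0$ into $f_*$, so that $p_0=0$, and write $\delta=\delta(e)$. The regret is bounded for bounded $p$, so we may assume that $\delta$ is below a fixed threshold.

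*Step 1: Localization and part (a).* Apply (EC.2) with smoothness one on $D=\mathbb B((x_0,z_0),r)$. By Assumption 2(i),

$$\sup_D|e|\le\varepsilon:=C\delta^{1/(d+2)}.$$

Let $\Delta(z)=f_*(x_0,z)-f_*(x_0,z_0)$. There are two cases.

- If $r/4\le\|z-z_0\|\le r$, then $\Delta(z)\ge\Delta_0>0$ by uniqueness and compactness. Also $|e(x_0,z)|\le\varepsilon$.
- If $\|z-z_0\|\ge r$, then $\Delta(z)\ge c_2$. The ball in Assumption 2(ii) contains a point where $|e|\le\sqrt{\delta/c_4}$, so $|e(x_0,z)|\le\sqrt{\delta/c_4}+c_3K$. This is the argument CLM use to exclude distant decisions.

For small $\delta$ and all $t\in[0,1]$, the value of $(f_*+te)(x_0,\cdot)$ at any such $z$ exceeds its value at $z_0$ by at least $\frac12\min\{\Delta_0,c_2-c_3K\}$. Moving $x$ and $p$ by at most $s$ changes these values by $O(s)$.

Hence there is $s\in(0,r/2]$ with the following property. For $(x,p)\in\mathcal U:=\mathbb B(x_0,s)\times\mathbb B(0,s)$ and $t\in[0,1]$, all minimizers of $(f_p+te)(x,\cdot)$ lie within $r/4$ of $z_0$.

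Let $z^*$ and $\hat z$ be minimizers for $t=0$ and $t=1$, with $\hat z$ attaining $R_e$. The optimality of $\hat z$ gives

$$R_e(x,p)\le e(x,z^*)-e(x,\hat z)\le2\varepsilon. \tag{EC.9}$$

This proves (a).

For (b), put $U=\mathbb B(z_0,r/2)$, $P=\mathbb B(0,s)$ and $\eta(x)=\int_Ue(x,z)^2dz$. Then $\int_{\mathbb B(x_0,s)}\eta\le\delta/c_1$. By Jensen's inequality, it suffices to prove that for each $x\in\mathbb B(x_0,s)$,

$$\int_PR_e(x,p)\,dp\le C\eta(x)^\rho. \tag{EC.10}$$

Fix $x$ and omit it from the notation. If $\eta=0$, then (EC.9) gives zero regret, so assume $\eta>0$.

*Step 2: The case $\alpha\ge2$.* Both $f_*$ and $f_*+e$ have Lipschitz gradients in $z$, with a constant $L$ depending only on $B$ and $m$. Step 1 verifies the interiority hypothesis of Lemma 1. That lemma and (EC.2) give

$$\int_PR_e\,dp\le\tfrac12L^{m-1}\int_U\|\nabla e\|^2\le C\eta^{1-1/\alpha}.$$

*Step 3: The case $\alpha<2$.* Let $A_\lambda=\{p\in P:\lambda<R_e(p)\le2\lambda\}$. Only bounded $\lambda$ matter. For $p\in A_\lambda$, (EC.9) provides a point $y(p)\in\{z^*,\hat z\}$ with $|e(y(p))|\ge\lambda/2$. This point is $2\lambda$-optimal for $f_p$ and lies within $r/4$ of $z_0$.

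Take $h=c\lambda^{1/\alpha}\le r/4$, with $c$ small. By (EC.1),

$$\int_{\mathbb B(y(p),h)}e^2\ge c\lambda^2h^m.$$

Choose a maximal family of points $y_i$ among the $y(p)$ whose balls of radius $h$ are disjoint. It has at most $C\eta\lambda^{-2-m/\alpha}$ members, and each $y(p)$ is within $2h$ of one of them.

Suppose first that $\bar\beta>1$. From $y=y(p)$, take a step of length $\ell=c\lambda^{1/\bar\beta}\le r/4$ against the gradient of $f_p$. Near-optimality gives

$$-2\lambda\le-\ell\,\|\nabla f_*(y)+p\|+C\ell^{\bar\beta},$$

so $\|\nabla f_*(y)+p\|\le C\lambda^{1-1/\bar\beta}$. If $\|y-y_i\|\le2h$, then $\alpha\le\bar\beta$ implies

$$\|\nabla f_*(y)-\nabla f_*(y_i)\|\le Ch^{\bar\beta-1}\le C\lambda^{1-1/\bar\beta}.$$

Thus $A_\lambda$ is covered by balls of radius $C\lambda^{1-1/\bar\beta}$, one for each $y_i$. If $\bar\beta=1$, the same statement holds because one such ball contains $P$. In both cases,

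$$\operatorname{vol}(A_\lambda)\le C\eta\,\lambda^{-2-m/\alpha+m(1-1/\bar\beta)}=C\eta\,\lambda^{-1/\rho}.$$

Put $\lambda_0=\eta^\rho$. Since $1/\rho\ge2$,

$$\int_PR_e\,dp\le C\lambda_0+C\eta\sum_{i\ge0}(2^i\lambda_0)^{1-1/\rho}\le C\eta^\rho.$$

This proves (EC.10). □

### Proof of Theorem 1

In instance $p$, conditionally on $\xi$, the training method receives records from instance $q=p+\xi$. The function minimized in the second step is

$$f_q+e_q-\xi\cdot z=f_p+e_q,$$

and the law of $e_q$ depends only on $q$. Since the regret is nonnegative, for $\|p\|<b$ we have

$$r_N(x,p)\le\frac1{\operatorname{vol}\mathbb B(0,\tau)}\int_{\|q\|<b+\tau}\mathbb E\,R_{e_q}(x,p)\,dq.$$

Take the neighborhood $\mathcal U$ of Proposition 1, restricted to $\|p\|<b$. Tonelli's theorem, Proposition 1(b) and Jensen's inequality give

$$\int_{\mathcal U}r_N\le C\int_{\|q\|<b+\tau}\mathbb E\big[\delta(e_q)^\rho\big]\,dq\le C\delta_N^\rho.$$

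This proves (i).

By (i), the series $\sum_{j\ge1}j^{-2}\delta_{2^j}^{-\rho}\,r_{2^j}(x,p)$ is integrable on $\mathcal U$. Its terms therefore tend to zero almost everywhere there. Countably many such neighborhoods cover $G$, which proves (ii) for the regret.

For the distance, fix $x$ and let $V(p)=\min_{\mathcal Z}f_p(x,\cdot)$. This function is concave and Lipschitz on $\mathbb R^m$. Alexandrov's theorem states that a finite concave function has a second-order expansion almost everywhere (Crandall et al. 1992, Theorem A.2). At such a point $p$, the minimizer is $z^*=\nabla V(p)$, and there is $\Lambda>0$ with

$$V(p+v)\ge V(p)+v\cdot z^*-\Lambda\|v\|^2\qquad\text{for all }v.$$

The expansion gives this for small $v$, and Lipschitz continuity gives it for the rest. Also, $f_p(x,z)\ge V(p+v)-v\cdot z$. Choosing $v=(z^*-z)/(2\Lambda)$ yields

$$f_p(x,z)-V(p)\ge\frac{\|z-z^*\|^2}{4\Lambda}\qquad\text{for all }z\in\mathcal Z.$$

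The pairs $(x,p)$ for which such an inequality holds form a countable union of closed sets. By Fubini's theorem, its complement is null. Hence $\mathbb E\|\hat z_N-z^*\|^2\le4\Lambda(x,p)\,r_N(x,p)$ almost everywhere. □

### Proof of Corollary 1

The set $\mathcal C$ is convex, and it is compact in the uniform norm by the Arzelà–Ascoli theorem. A nearest member $g$ therefore exists and can be selected measurably. Projection on a closed convex subset of a Hilbert space does not increase the distance to any member of that set. Thus $\delta(g-f_q)\le\delta(f_{\hat\theta}-f_q)$. The new error is $2K_*$-Lipschitz, and its $\beta$-Hölder norm in $z$ is at most $2B$. So Assumption 1 holds with $\alpha=\beta$. □

### Proof of Proposition 2

Each objective below has a unique interior minimizer at $p=0$. Since $\mu$ is uniform, Assumption 2 holds for any $K$. Let $\phi$ be a smooth function supported in the unit ball of the relevant space, with $0\le\phi\le\phi(0)=1$. Let $\nu$ be the first coordinate vector of $\mathbb R^m$. We take $j$ large throughout.

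*Parts (a) and (b) for $\alpha\ge2$.* Let $f_*=\|z\|^2/2$ and $\|p\|\le1/4$, so that $z^*=-p$. Suppose that $\|\nabla_ze\|\le1/4$ and $\|\nabla_z^2e\|\le1/2$. Then $f_p$ and $f_p+e$ have interior minimizers and Hessians between $I/2$ and $2I$. The minimizers are at least $\|\nabla_ze(x,-p)\|/2$ apart, so strong convexity gives

$$S_e(x,p)\ge\|\nabla_ze(x,-p)\|^2/32.$$

Put $h=2^{-j}$. For (a), take $e_j=ch^{\alpha-1}z_1\phi((x,z)/h)$ with $c$ small. Its Hölder norm is bounded, $\delta(e_j)\asymp h^{2\alpha+d}$, and $\|\nabla_ze_j(0,0)\|=ch^{\alpha-1}$.

For (b), take $e_j=ch^\alpha\sin(z_1/h)$ and $P_j=\{p\in\mathbb B(0,1/4):|\cos(p_1/h)|\ge1/2\}$. Then $\delta(e_j)\asymp h^{2\alpha}$, and $S_{e_j}\ge ch^{2\alpha-2}$ on $P_j$. The limiting fraction of $P_j$ is $2/3$. By the double-angle formula, each $p$ belongs to $P_j$ or $P_{j+1}$.

*Part (a) for $\alpha<2$.* Keep $f_*=\|z\|^2/2$. Put $\lambda=2^{-j}$ and $h=\lambda^{1/\alpha}/2\le\sqrt\lambda/2$, and let

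$$e_j=-\lambda\,\phi\big((x,\,z-\sqrt\lambda\,\nu)/h\big).$$

Its Hölder norm is bounded, and $\delta(e_j)\asymp\lambda^{2+d/\alpha}$. On the support of $e_j$, the true gap is at least $\lambda/8$. At $x=0$, the fit has minimum at most $-\lambda/2$ and is nonnegative off that support. Hence $S_{e_j}(0,0)\ge\lambda/8$.

*Part (b) for $\alpha=\beta=1$.* Let $f_*=\|z\|$, $\lambda=2^{-j}$, $e_j=-4\lambda\phi((z-2\lambda\nu)/\lambda)$ and $P_j=\mathbb B(0,1/4)$. On the support of $e_j$, the true gap is at least $\lambda/2$. The fit has minimum at most $-\lambda$ and is nonnegative off that support. Thus $S_{e_j}\ge\lambda/2$, while $\delta(e_j)\asymp\lambda^{2+m}$.

*Part (b) for $\alpha<2$ and $\beta>1$.* Put $\theta=2^{-1/(\bar\beta-1)}\le1/2$. Starting from $[-1,1]$, repeatedly replace each interval by its two end subintervals of relative length $\theta$. Let $\Psi:[-1,1]\to[0,1]$ be the associated Cantor function, which increases by $2^{-j}$ across each interval of level $j$. It is Hölder continuous with exponent $\bar\beta-1$, and it is affine when $\bar\beta=2$. Define

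$$f_*(x,z)=\sum_{i=1}^m\int_0^{z_i}\big(\Psi(v)-\tfrac13\big)\,dv.$$

This function is convex and $\beta$-smooth. Its minimizer is unique and interior, because $\Psi$ is flat only at dyadic values.

Let $\ell=2\theta^j$ be the length of the level-$j$ intervals, and put $\lambda=2^{-j}\ell$. Then $\ell\asymp\lambda^{1/\bar\beta}$ and $2^{-j}\asymp\lambda^{1-1/\bar\beta}$. Since $\alpha\le\bar\beta$, we can take $h=c\lambda^{1/\alpha}\le\theta^2\ell/2$.

Let $T_j$ be the set of $2^{jm}$ points whose coordinates are left endpoints of level-$j$ intervals, and define

$$e_j(x,z)=-(m+1)\lambda\sum_{y\in T_j}\phi\big((z-y)/h\big).$$

The supports of the summands are separated by more than $h$. Hence the $\alpha$-Hölder norm of $e_j$ is bounded, and

$$\delta(e_j)\asymp\lambda^2h^m2^{jm}\asymp\lambda^{1/\rho}.$$

Let $P_j$ consist of the $p\in\mathbb B(0,1/4)$ for which the fractional part of $2^j(1/3-p_i)$ lies in $[3/8,5/8]$ for every $i$. Its limiting fraction is $4^{-m}$. By the independence of binary digits, almost every $p$ lies in infinitely many $P_j$.

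Fix $p\in P_j$. For each $i$, let $[a_i,a_i+\ell]$ be the level-$j$ interval on which $\Psi$ crosses $1/3-p_i$. The $i$th summand of $f_p$ has derivative $\Psi-1/3+p_i$. This derivative is:

- at most $-2^{-j}/8$ to the left of $a_i+\theta^2\ell$;
- at least $2^{-j}/8$ to the right of $a_i+\ell-\theta^2\ell$;
- at most $2^{-j}$ in absolute value on $[a_i,a_i+\ell]$.

No left endpoint of level $j$ lies in $(a_i,a_i+\ell)$, and $h\le\theta^2\ell/2$. The first two bounds therefore show that the true gap is at least $\theta^2\lambda/16$ on the support of $e_j$.

By the third bound, the point $(a_1,\dots,a_m)\in T_j$ has true gap at most $m\lambda$. Hence $\min(f_p+e_j)\le\min f_p-\lambda$, and the gap of the fit is at least $\lambda$ off the support of $e_j$. We conclude that

$$S_{e_j}(x,p)\ge\theta^2\lambda/16\ge c\,\delta(e_j)^\rho.\qquad\square$$
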